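# Optimal Dimension Reduction and Semi-Verified Mean Estimation Under Mean-Shift Contamination with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a Gaussian mean to error $\epsilon$ under mean-shift contamination takes $2^{\Omega(1/\epsilon^2)}$ samples, even in one dimension. We determine how much of the problem polynomially many samples can solve. They locate the mean within $\epsilon$ of a subspace whose dimension does not depend on the ambient dimension $d$. Up to logarithmic factors, the smallest achievable dimension is $\epsilon^{-4}$ for identity covariance. For unknown covariance it is $\epsilon^{-8}$, and it jumps to $\epsilon^{-16}$ and $\epsilon^{-24}$ as the contamination rate passes $1/3$ and $7/15$. In contrast, the number of *verified* clean samples needed to finish the estimation is $\epsilon^{-6}$ in all these cases. For unknown covariance and every contamination rate below one, we give a $\mathrm{poly}(d/\epsilon)$-time estimator that uses $O(\epsilon^{-6}\log(1/\epsilon))$ verified samples. All the matching lower bounds are information-theoretic.

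**Keywords:** mean estimation, mean-shift contamination, dimension reduction, semi-verified learning

## 1. Introduction

In the mean-shift contamination model, outliers are drawn from translates of the clean distribution. The model arises when one estimates the null distribution in large-scale testing (Efron, 2004). Unlike Huber's model, it admits consistent estimators. For Gaussians, however, error $\epsilon$ costs $2^{\Theta(1/\epsilon^2)}$ samples already on the line (Kotekal and Gao, 2025).

The known efficient high-dimensional estimators first find a subspace that nearly contains the mean, and then search it exhaustively. Diakonikolas et al. (2025) introduced this approach for identity covariance. Diakonikolas, Gao, Iakovidis, Kane, Liu and Pittas (2026), henceforth DGIKLP, extended it to unknown covariance and a small constant contamination rate. Their first stage reaches dimension $O(\log d/\epsilon)^8$, and that stage alone uses $2^{O(\log d/\epsilon)^8}$ samples.

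We ask what remains of this approach when exponentially many samples are unavailable. *How far can polynomially many samples reduce the dimension? How many samples known to be clean are then needed to finish?* The second question is posed in the semi-verified model of Charikar et al. (2017). In large-scale testing, such samples are called negative controls.

**Definition 1 (Mean-Shift Contamination with Verified Samples)** *Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. A distribution $D$ on $\mathbb R^d$ is $\alpha$-corrupted, with clean mean $\mu$ and covariance $\Sigma$, if $D=Q*\mathcal N(0,\Sigma)$ for a probability measure $Q$ with $Q(\{\mu\})\ge\beta$. Contaminated samples are drawn from $D$ and verified samples from $\mathcal N(\mu,\Sigma)$, all independently.*

We treat $\alpha$ as a known constant, take $\epsilon\in(0,1/2)$, and fix the scale by assuming $\Sigma\preceq I$.¹ Constants and degrees of polynomials may depend on $\alpha$.

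**Theorem 2 (Verified Sample Complexity)** *Fix $\alpha\in(0,1)$.*

*(a) For unknown $\Sigma$, there is an algorithm that uses $\mathrm{poly}(d/\epsilon)$ time and contaminated samples, and $O(\epsilon^{-6}\log(1/\epsilon))$ verified samples. With probability at least $2/3$ its output satisfies $\|\widehat\mu-\mu\|\le\epsilon$.*

*(b) Even if $\Sigma=I$ is known, an estimator that achieves this guarantee from $n\ge2$ contaminated and $m$ verified samples must have*
$$m\ge c\,\epsilon^{-2}\min\{d,\lfloor c\,\epsilon^{-4}/\log^6 n\rfloor\}.$$

Averaging $O(d/\epsilon^2)$ verified samples also works. So, given polynomially many contaminated samples, the optimal error from $m$ verified ones is $\min\{\sqrt{d/m},\,m^{-1/6}\}$ up to logarithmic factors.

To answer the first question, define
$$\lambda_0=1,\qquad \lambda_{4i}=\prod_{j=1}^i\frac{2j}{2j+1},\qquad\text{so that}\quad \lambda_4=\tfrac23,\quad\lambda_8=\tfrac8{15},\quad\lambda_{12}=\tfrac{16}{35}.$$
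For unknown covariance, let $J$ be the least multiple of $4$ with $\lambda_J<\beta$, and call $\alpha$ *critical* if $\beta=\lambda_{J-4}$. When $\Sigma=I$ is known, let $J=2$; no rate is then critical.

**Theorem 3 (Optimal Dimension Reduction)** *Fix $\alpha\in(0,1)$, and suppose that only contaminated samples are available.*

*(a) With $\mathrm{poly}(d/\epsilon)$ time and samples, one can compute an affine subspace of dimension $O(\epsilon^{-2J})$ that is within distance $\epsilon$ of $\mu$ with probability at least $2/3$.*

*(b) If $\alpha$ is not critical, any procedure that finds such a subspace from $n\ge2$ samples needs dimension at least $c\min\{d,(\epsilon^2\log^3n)^{-J}\}-1$.*

For large $d$ and up to logarithmic factors, the two theorems give the following values.

| Covariance | Contamination rate | Smallest dimension | Verified samples |
|---|---|---|---|
| identity | $0<\alpha<1$ | $\epsilon^{-4}$ | $\epsilon^{-6}$ |
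| unknown | $0<\alpha<1/3$ | $\epsilon^{-8}$ | $\epsilon^{-6}$ |
| unknown | $1/3<\alpha<7/15$ | $\epsilon^{-16}$ | $\epsilon^{-6}$ |
| unknown | $7/15<\alpha<19/35$ | $\epsilon^{-24}$ | $\epsilon^{-6}$ |

Thus the exponent $8$ of DGIKLP can be reached at fully polynomial cost, and at that cost it cannot be improved. The threshold $1/3$ in their fourth-moment certificate is a statistical phase transition for dimension reduction.

For $\Sigma=I$ and $\alpha<1/2$, Diakonikolas et al. (2025, Section 1.2) already describe a reduction to dimension $O(\epsilon^{-4})$. The upper bounds in that case are essentially theirs. To our knowledge, the lower bounds and the upper bounds for unknown covariance are new.

The closest semi-verified result is due to Chen et al. (2025). For $\Sigma=I$ and arbitrary outliers they use $O(\epsilon^{-4})$ verified samples, together with $d^{O(1/\epsilon^2)}+\exp\exp(O(1/\epsilon^2))$ contaminated ones. No analogue of Theorem 2(a) is possible for arbitrary outliers. Indeed, if $\|\mu\|\le8\epsilon$, then $\mathcal N(0,I)$ dominates $\beta\mathcal N(\mu,I)$ up to mass $e^{-\Omega(1/\epsilon^2)}$. Hence with fewer than $e^{c/\epsilon^2}$ contaminated samples one still needs $\Omega(d/\epsilon^2)$ verified ones.

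¹ For small $\alpha$, whitening as in Lemma 6 of DGIKLP removes this assumption. Their definition takes the outlying shifts to be uniform on an arbitrarily long finite list. Such mixtures approximate our lower-bound instances arbitrarily well in total variation.

### 1.1. Technical Overview

**A Learned Smooth Weight** DGIKLP suppress distant outliers with a Gaussian weight. This preserves the mixture structure exactly, but the cost of estimating moments is exponential in the strength of the weight. We instead learn a weight $e^{-F}$, where $F$ is a sum of squares that varies slowly. It keeps most of the clean component and makes the weighted Hermite tensors of any fixed order bounded in Frobenius norm. Filtering to obtain such Frobenius bounds is also the first step of Chen et al. (2025). The smoothness is what lets us go on using the mean-shift structure.

**Mean Certification** Reweighted components are no longer Gaussian. We account for this exactly by Gaussian integration by parts, and then apply a scale-invariant form of the anti-concentration argument of DGIKLP. An error term involving the unknown covariance remains, and we halve it repeatedly by discarding $O(1)$ directions. This bounds $|\langle v,\mu\rangle|$, for all remaining $v$, by roots of polynomials in $v$ with bounded coefficient norm. Theorem 3(a) then follows from an eigenvalue count.

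**Beyond Subspaces** Averaging verified samples inside the optimal subspace would need at least $\epsilon^{-10}$ of them when $\Sigma$ is unknown. We use the polynomial bounds directly. Each polynomial is a product of matrices that are linear in $v$. With the right scaling, each factor is the sum of a part of norm $O(\epsilon\|v\|)$ and a part of norm about $1/\epsilon$ at a standard Gaussian vector. This places $\mu$ near a tractable convex set of Gaussian width about $1/\epsilon$. Projecting onto that set gives squared error about $1/(\epsilon\sqrt m)$.

**Lower Bounds** In dimension $k$, a perturbation of size $\theta\lesssim k^{-1/2}$ applied to every coordinate is barely detectable. We show that the unperturbed Gaussian is extremely close to a bounded *signed* combination of such perturbations, all with $\theta\ge k^{-1/2}/\mathrm{polylog}(n)$. Outliers of this kind can therefore cancel changes to the clean component. Extra variance $\theta$ hides a shift $\epsilon\approx\sqrt\theta$, which gives $k\approx\epsilon^{-4}$. With unknown covariance, a shift along one coordinate can be arranged to preserve $J-1$ moments. Spikes of probability $\theta\approx\epsilon^J$ then hide it, which gives $k\approx\epsilon^{-2J}$.

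### 1.2. Open Problems

Our upper and lower bounds differ by logarithmic factors, and the exact dependence on $\log n$ remains to be found. At the critical rates $1/3,7/15,\ldots$ we do not determine the exponent in Theorem 3. We have also not optimized the polynomial number of contaminated samples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors, the Frobenius norm of tensors, and the $L^2(\mathcal N(0,I))$ norm of polynomials. Operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For signed measures, $\|\cdot\|_1$ is the total variation norm. Algorithms work over the reals and may compute singular value decompositions.

The Hermite tensors are defined by $e^{\langle t,x\rangle-\|t\|^2/2}=\sum_b\langle H_b(x),t^{\otimes b}\rangle/b!$. In one dimension we write $\mathrm{He}_b$ for $H_b$, and put $h_b=\mathrm{He}_b/\sqrt{b!}$ and $K_r=\sum_{b\le r}h_b^2$.

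**Definition 4 (Profile)** *For a tensor $T$ and a nonempty set $\mathcal I$ of its modes, let $T[\mathcal I;v]$ be the result of contracting each mode in $\mathcal I$ with $v$. The profile of a finite family $\mathcal T$ of tensors is*
$$\omega_{\mathcal T}(v)=\max_{T\in\mathcal T}\max_{\mathcal I}\|T[\mathcal I;v]\|^{1/|\mathcal I|}.$$

Clearly $\omega_{\mathcal T}(tv)=|t|\,\omega_{\mathcal T}(v)$, and $\omega_{t\mathcal T}\ge t\,\omega_{\mathcal T}$ for $t\in[0,1]$. The next two lemmas are proved in Appendix A.

**Lemma 5 (Properties of Profiles)** *Let the tensors in $\mathcal T$ have order at most $J$, let $\omega=\omega_{\mathcal T}$, and let $\delta\in(0,1]$.*

1. *One can compute a subspace of codimension at most $J\delta^{-2J}\sum_{T\in\mathcal T}\|T\|^2$ on which $\omega(v)\le\delta\|v\|$.*
2. *For all $u,v$, we have $\omega(v+u)\le\omega(u)+\delta\|u\|+\delta^{-J}\omega(v)$.*
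3. *Changing each tensor by at most $\delta^J$ in norm changes $\omega(v)$ by at most $\delta\|v\|$.*

**Lemma 6 (Coarse Estimates)** *With $\mathrm{poly}(d)$ time and contaminated samples, one can compute $O(1)$ pairs $(\mu_0,\Sigma_0)$ with $0\preceq\Sigma_0\preceq I$. With probability $0.98$, one pair satisfies $\|\mu-\mu_0\|\le R$ and $\|\Sigma-\Sigma_0\|\le R$, where $R=O(1)$.*

For this *good pair*, subtract $\mu_0$ from each contaminated sample and add independent $\mathcal N(0,I-\Sigma_0)$ noise. The resulting distribution is $\alpha$-corrupted, and its parameters satisfy
$$\Sigma=I+\Delta,\qquad\|\Delta\|_{\rm op}\le1,\qquad\|\Delta\|\le R,\qquad\|\mu\|\le R.$$
We call such a distribution *normalized*. Its projections onto subspaces are normalized too. When $\Sigma=I$ is known, we take $\Sigma_0=I$, so that $\Delta=0$.

## 3. Smooth Reweighting

For a weight $w$, define
$$T_{b,a}=\mathbb E_{x\sim D}[H_b(x)\otimes\nabla^aw(x)],\qquad\mathcal T=\{T_{b,a}:1\le a+b\le J\}.$$
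The tensors with $a=0$ are the weighted Hermite moments. The others record how the weight distorts the Gaussian components.

**Lemma 7 (Properties of the Weight)** *Fix constants $\eta\in(0,1)$ and $L\ge1$, and let $D$ be normalized. With $\mathrm{poly}(d/\zeta)$ time and samples, one can compute a polynomial $F(x)\ge\|x\|^2/\mathrm{poly}(d)$ such that, with probability $1-\zeta$, the weight $w=e^{-F}$ satisfies:*

1. *$\mathbb E_{\mathcal N(\mu,\Sigma)}w\ge1-\eta$.*
2. *$\|\nabla^aw(x)\|\le C_aL^{-a}\sqrt{w(x)}$ for all $x$ and $a$, where $C_a$ depends only on $a$.*
3. *$\|T\|\le M$ for all $T\in\mathcal T$, where $M$ depends only on $\eta,L,J,R$.*

The proof is in Appendix B. By item (2) and the growth of $F$, the integrands defining $\mathcal T$ are bounded by $\mathrm{poly}(d)$. So polynomially many fresh samples estimate these tensors to any inverse polynomial accuracy.

## 4. Mean Certification

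The profile of $\mathcal T$ controls both the mean and the variance error in every direction, up to a small multiple of $\|\Delta v\|$.

**Proposition 8 (Directional Certificate)** *There are constants $\eta$, $L$ and $C_*\ge1$, depending only on $\alpha$, such that the weight of Lemma 7 gives, for every $v$,*
$$\max\{|\langle v,\mu\rangle|,\ |v^\top\Delta v|^{1/2}\}\le C_*\,\omega_{\mathcal T}(v)+\tfrac14\|\Delta v\|.$$

We use the following variant of Proposition 12 of DGIKLP, proved in Appendix C. Define polynomials $\psi_j$ by $e^{ty+st^2/2}=\sum_j\psi_j(y;s)t^j/j!$.

**Lemma 9 (Heavy Atoms)** *Let $J$ be a multiple of $4$, let $s\in\mathbb R$, and suppose $\Pr[Y=y_0]\ge\beta'>\lambda_J$. If $|\mathbb E\psi_j(Y;s)|\le\rho^j$ for $1\le j\le J$, then $\max\{|y_0|,|s|^{1/2}\}\le C\rho$, where $C=C(J,\beta')$. If $s=0$, this also holds for $J=2$ and any $\beta'>0$.*

**Proof of Proposition 8** Choose $\eta$ so that $\beta'=\beta(1-\eta)$ meets the requirement of Lemma 9. By homogeneity, assume $\|v\|=1$. Put $u=\Delta v$, $s=v^\top\Delta v$ and $\omega=\omega_{\mathcal T}(v)$.

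Write $x=z+g$ with $z\sim Q$ and $g\sim\mathcal N(0,\Sigma)$. Let $\bar w(z)=\mathbb E_gw(z+g)$ and $Z=\mathbb E\bar w(z)\in[\beta',1]$. The probability measure $Q'=\bar wQ/Z$ gives $\mu$ mass at least $\beta'$.

Tilting $g$ by $e^{t\langle v,g\rangle}$ translates it by $t\Sigma v$. Hence, for each $z$,
$$\mathbb E_g\big[e^{t\langle v,x\rangle-t^2/2}\,w(x-t\Sigma v)\big]=e^{t\langle v,z\rangle+st^2/2}\,\bar w(z).$$
Differentiate $j$ times at $t=0$ and average over $z$. The Gaussian decay of $w$ and its derivatives justifies both steps. Since $\Sigma v=v+u$, we get
$$Z\,\mathbb E_{Q'}\psi_j(\langle v,z\rangle;s)=\sum_{a=0}^j(-1)^a\binom ja\big\langle T_{j-a,a},\,v^{\otimes(j-a)}\otimes(v+u)^{\otimes a}\big\rangle.$$

Expand the right side. A term with $i<j$ copies of $u$ has absolute value at most
$$\omega^{j-i}\|u\|^i\le(L^J\omega)^{j-i}(\|u\|/L)^i.$$
The only other term is $\pm\langle\mathbb E\nabla^jw,u^{\otimes j}\rangle$, which Lemma 7(2) bounds by $C_j(\|u\|/L)^j$.

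So Lemma 9 applies with $\rho=C(L^J\omega+\|u\|/L)$ and gives
$$\max\{|\langle v,\mu\rangle|,|s|^{1/2}\}\le C'(L^J\omega+\|u\|/L).$$
The constant $C'\ge1$ does not depend on $L$, because we have not used Lemma 7(3). Take $L=4C'$. ∎

## 5. Subspace Identification

We now remove the unobservable term $\|\Delta v\|$.

**Algorithm 1** Computing a Certificate

*Input:* $\epsilon$ and sample access to a normalized $D$.

1. Set $V_0=\mathbb R^d$, $t_*=\lceil\log_2(1/\epsilon)\rceil$ and $\delta=1/(16C_*)$.
2. For $t=0,\ldots,t_*$:
   - (a) Compute the weight of Lemma 7 for the projection of $D$ onto $V_t$. Let $\mathcal T_t$ be its family of tensors.
   - (b) Compute estimates $\widehat{\mathcal T}_t$ of these tensors with error at most $(\delta\epsilon)^J$. Abort if one has norm above $M+1$.
   - (c) Let $V_{t+1}\subseteq V_t$ be the subspace given by Lemma 5(1) for $\widehat{\mathcal T}_t$ and $\delta$.
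3. Return $V=V_{t_*}$ and $\mathcal S=\bigcup_t c_0\,2^{(t-t_*)/2}\,\widehat{\mathcal T}_t$, where $c_0\in(0,1)$ is a small constant and all tensors are regarded as tensors over $\mathbb R^d$.

**Proposition 10 (Observable Certificate)** *Algorithm 1 uses $\mathrm{poly}(d/\epsilon)$ time and samples. Its output satisfies $\operatorname{codim}V=O(\log(1/\epsilon))$, $|\mathcal S|=O(\log(1/\epsilon))$ and $\sum_{S\in\mathcal S}\|S\|^2\le1$. With probability $0.99$ it does not abort, and for a constant $C_0$,*
$$|\langle v,\mu\rangle|\le C_0\big(\epsilon\|v\|+\omega_{\mathcal S}(v)\big)\qquad\text{for all }v\in V.\tag{1}$$

**Proof** Each round removes $O(1)$ dimensions and contributes $O(1)$ tensors of norm $O(1)$. This gives the size bounds. With polynomially many samples, all rounds succeed together with probability $0.99$. Condition on this event.

Write $\omega_t=\omega_{\mathcal T_t}$, and let $\Delta_t$ be the compression of $\Delta$ to $V_t$. For $u\in V_{t+1}$, Lemma 5(3) gives $\omega_t(u)\le2\delta\|u\|$. Lemma 5(2), with parameter $2\delta$, then gives
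$$C_*\,\omega_t(v\pm u)\le\tfrac14\|u\|+C\omega_t(v).$$
Fix $v\in V_{t+1}$ and take $u=\Delta_{t+1}v\in V_{t+1}$. By polarization and Proposition 8,
$$4\|u\|^2=(v+u)^\top\Delta_t(v+u)-(v-u)^\top\Delta_t(v-u)\le2\Big(C\omega_t(v)+\tfrac12\|u\|+\tfrac14\|\Delta_tv\|\Big)^2.$$
Taking square roots and rearranging,
$$\|\Delta_{t+1}v\|\le2C\omega_t(v)+\tfrac12\|\Delta_tv\|.$$
Iterate from $\|\Delta_0v\|\le\|v\|$, and then apply Proposition 8 in $V_{t_*}$. For $v\in V$ this yields
$$|\langle v,\mu\rangle|\le\epsilon\|v\|+C'\sum_{t\le t_*}2^{t-t_*}\omega_t(v).$$
Finally, $\omega_t(v)\le\epsilon\|v\|+c_0^{-1}2^{(t_*-t)/2}\omega_{\mathcal S}(v)$ by Lemma 5(3). Summing the geometric series proves (1). ∎

## 6. Proof of the Upper Bounds

Given the output of Algorithm 1, let $W$ be the subspace from Lemma 5(1) for $\mathcal S$ and $\delta=\epsilon$. Its codimension is at most $J\epsilon^{-2J}$. Subscripts on vectors denote orthogonal projections. By (1),
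$$\|\mu_{V\cap W}\|\le2C_0\epsilon.\tag{2}$$
In both theorems it suffices to achieve error $O(\epsilon)$.

**Proof of Theorem 3(a)** Run Algorithm 1 for each pair from Lemma 6, discarding runs that abort. Return the affine span of the $O(1)$ subspaces $\mu_0+(V\cap W)^\perp$. It has dimension $O(\epsilon^{-2J})$, and (2) applies to the good pair. ∎

For Theorem 2(a) we bound the profile by a computable seminorm that is small on Gaussian noise. For a linear map $A$ from $\mathbb R^k$ to matrices, put
$$\sigma(A)^2=\max\Big\{\Big\|\sum_iA(e_i)A(e_i)^\top\Big\|_{\rm op},\ \Big\|\sum_iA(e_i)^\top A(e_i)\Big\|_{\rm op}\Big\}.$$
If the matrices have size $n_1\times n_2$ and $g\sim\mathcal N(0,I)$, then (Tropp, 2015, Theorem 4.1.1)
$$\mathbb E\|A(g)\|_{\rm op}\le\sigma(A)\sqrt{2\log(n_1+n_2)}.\tag{3}$$

**Lemma 11 (Balanced Factorization)** *Let $T$ be a tensor of order $q$ over $\mathbb R^k$ with $\|T\|\le1$. In time $\mathrm{poly}(qk^q)$, one can compute a linear map $A$ into matrices with at most $qk^q$ rows and columns such that $\sigma(A)\le4/\epsilon$ and*
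$$|\langle T,v^{\otimes q}\rangle|^{1/q}\le\|A(v)\|_{\rm op}+8\epsilon\|v\|\qquad\text{for all }v.$$

The proof is in Appendix D. Neither inequality deteriorates with $q$, which is why the exponent $6$ does not depend on $\alpha$.

**Proof of Theorem 2(a)** First consider the good pair, translated so that $\mu_0=0$, and condition on (1). Decompose
$$\mathbb R^d=V^\perp\oplus U\oplus(V\cap W),\qquad\dim U\le J\epsilon^{-2J}.$$
For $S\in\mathcal S$ and $v\in U$, we have $\|S[\mathcal I;v]\|^2=\langle S',v^{\otimes2|\mathcal I|}\rangle$. Here $S'$ is the Gram matrix of a flattening of $S$, restricted to $U$, so $\|S'\|\le\|S\|^2\le1$. Apply Lemma 11 to every $S'$, and let $A$ be the direct sum of the resulting maps. Its matrices have size $\mathrm{poly}(1/\epsilon)$, it satisfies $\sigma(A)\le4/\epsilon$, and (1) gives
$$\langle v,\mu_U\rangle\le C_0\|A(v)\|_{\rm op}+9C_0\epsilon\|v\|\qquad(v\in U).$$
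The first term on the right is the support function of
$$\mathcal K=\{C_0A^*(Y):\|Y\|_*\le1\}\subseteq U,$$
where $A^*$ is the adjoint map. Hence some $\mu'\in\mathcal K$ satisfies $\|\mu'-\mu_U\|\le9C_0\epsilon$.

Let $y=\mu+\xi$ be the average of $m$ verified samples, and let $\Pi$ be the Euclidean projection onto $\mathcal K$. Our candidate is
$$\widetilde\mu=y_{V^\perp}+\Pi(y_U).$$
Computing $\Pi$ to accuracy $\epsilon$ is least squares over a nuclear-norm ball, and takes polynomial time.

Put $x'=\Pi(\mu'+\xi_U)$. Since $\Pi$ is nonexpansive, $\|\Pi(y_U)-x'\|\le9C_0\epsilon$. The optimality condition for $x'$ gives
$$\|x'-\mu'\|^2\le\langle\xi_U,x'-\mu'\rangle\le2C_0\|A(\xi_U)\|_{\rm op}.$$
The noise $\xi$ is independent of $A$ and has covariance at most $I/m$. By Jensen's inequality, $\mathbb E\|A(\xi_U)\|_{\rm op}\le\mathbb E\|A(g)\|_{\rm op}/\sqrt m$. Together with (2) and (3), this gives
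$$\mathbb E\|\widetilde\mu-\mu\|^2=O\Big(\epsilon^2+\frac{\log(1/\epsilon)}m+\frac{\sqrt{\log(1/\epsilon)}}{\epsilon\sqrt m}\Big).$$
This is $O(\epsilon^2)$ when $m\ge\epsilon^{-6}\log(1/\epsilon)$.

We do not know which pair is good, so we compute a candidate for each. We then project the average of $m$ fresh verified samples onto the affine span of the $O(1)$ candidates. This adds $O(1/m)$ to the expected squared error. Markov's inequality completes the proof. ∎

## 7. Proof of the Lower Bounds

Both constructions rest on the next lemma. Related uses of polynomial extrapolation and analyticity appear in one-sided contamination (Carpentier et al., 2021) and population recovery (Polyanskiy et al., 2017). Throughout, $k$ and $\ell$ are positive integers.

**Lemma 12 (Extrapolation)** *Let $\theta_{\min}=1/(32\ell^2\sqrt k)$. There are nodes $\theta_0,\ldots,\theta_\ell\in[\theta_{\min},1/(8\sqrt k)]$ and reals $c_i$ with $1\le\sum_i|c_i|\le3$ that have the following property. If $G$ is an $L^1$-valued function, holomorphic near the disc $|\theta|\le1/(2\sqrt k)$ and of norm at most $2$ on it, then*
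$$\Big\|G(0)-\sum_ic_iG(\theta_i)\Big\|_1\le2\cdot4^{-\ell}.$$

**Proposition 13 (Hiding a Ball)** *Let $k\le c(\epsilon^2\ell^3)^{-2}$. There is a distribution $D_*$ on $\mathbb R^k$ such that every $\mu$ with $\|\mu\|\le8\epsilon$ is the clean mean of an $\alpha$-corrupted $D_\mu$ with covariance $I$ and $\|D_\mu-D_*\|_1\le C4^{-\ell}$.*

**Proposition 14 (Hiding Coordinate Vectors)** *Let $J$ be a positive multiple of $4$ with $\beta<\lambda_{J-4}$, and let $k\le c(\epsilon^2\ell^3)^{-J}$. There is a distribution $D_*$ on $\mathbb R^k$ such that each $2\epsilon e_j$ is the clean mean of an $\alpha$-corrupted $D_j$ with covariance between $I/2$ and $I$ and $\|D_j-D_*\|_1\le C4^{-\ell}$.*

These three statements are proved in Appendix E.

**Proof of Theorems 2(b) and 3(b)** Choose $\ell=O(\log n)$ with $Cn4^{-\ell}\le0.01$. Take the largest $k\le d$ allowed by the relevant proposition. If there is none, the claimed bound is vacuous. Pad the distributions with $d-k$ standard Gaussian coordinates. Replacing the contaminated samples by samples from $D_*$ leaves the success probability at least $0.65$ on every instance, and makes these samples independent of $\mu$.

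For Theorem 3(b), use the means $2\epsilon e_1,\ldots,2\epsilon e_k$, which both propositions provide. Suppose the output has dimension at most $k'$, and let $P$ project onto its linear span. Success for $2\epsilon e_j$ forces $\|Pe_j\|^2\ge3/4$, while $\sum_j\|Pe_j\|^2\le k'+1$. Hence $0.65k\le\frac43(k'+1)$.

For Theorem 2(b), use Proposition 13. The ball of radius $8\epsilon$ contains $4^k$ points at pairwise distances greater than $2\epsilon$. If $\mu$ is uniform on these points, its mutual information with the verified samples is at most $32m\epsilon^2$. Fano's inequality gives $0.65\,k\log4\le32m\epsilon^2+\log2$, so $m\ge k/(160\epsilon^2)$. ∎

## Appendix A. Omitted Facts and Preliminaries

**Proof of Lemma 5** For (1), the quadratic form $v\mapsto\sum_{T,i}\|T[\{i\};v]\|^2$ has trace at most $J\sum_T\|T\|^2$. Take the span of its eigenvectors with eigenvalue at most $\delta^{2J}$. For a unit vector $v$ in this span, $\|T[\mathcal I;v]\|\le\delta^J\le\delta^{|\mathcal I|}$.

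For (2), let $i=|\mathcal I|$. By multilinearity,
$$\|T[\mathcal I;v+u]\|\le\omega(u)^i+\sum_{a=1}^i\binom ia\omega(v)^a\|u\|^{i-a}\le\omega(u)^i+\big(\delta^{-J}\omega(v)+\delta\|u\|\big)^i.$$
Subadditivity of $x\mapsto x^{1/i}$ now gives (2), and it also gives (3). ∎

**Fact 15 (Charikar et al., 2017)** *Fix $\beta>0$. Let $P$ be a distribution on $\mathbb R^N$ with covariance at most $s^2I$, and let $E$ be arbitrary. Given $s$ and $\mathrm{poly}(N)$ samples from $\beta P+(1-\beta)E$, one can compute in polynomial time $O_\beta(1)$ vectors. With probability $0.99$, one of them is within $O_\beta(s)$ of the mean of $P$.*

**Proof of Lemma 6** Apply Fact 15 to obtain the candidates $\mu_0$. For each candidate, apply it again to fresh samples of $(x-\mu_0)(x-\mu_0)^\top$. Suppose $e=\mu-\mu_0$ has norm $O(1)$. Then the clean matrices have mean $\Sigma+ee^\top$. Their inner product with a symmetric matrix $S$ has variance
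$$2\operatorname{tr}(S\Sigma S\Sigma)+4e^\top S\Sigma Se=O(\|S\|^2).$$
So one output is within $O(1)$ of $\Sigma$. Projecting it onto the convex set $\{0\preceq\Sigma_0\preceq I\}$ does not increase this distance. ∎

**Fact 16** *For normalized parameters and polynomials $p$ of degree at most $J$, we have $\mathbb E_{\mathcal N(\mu,\Sigma)}\|\nabla^ap(x)\|^2\le C\|p\|^2$ for all $a\le J$.*

**Proof** By the generating function, $\mathbb E_{\mathcal N(\mu,\Sigma)}H_b$ is a sum of $O(1)$ tensor products of $\mu$ and $\Delta$ when $b\le2J$. Hence $|\mathbb E_{\mathcal N(\mu,\Sigma)}f|\le C\|f\|$ whenever $\deg f\le2J$. Gaussian hypercontractivity gives $\|p^2\|\le3^J\|p\|^2$, which proves the case $a=0$. Apply this case to each partial derivative, and use $\mathbb E_{\mathcal N(0,I)}\|\nabla^ap(x)\|^2\le J^a\|p\|^2$. ∎

**Fact 17** *For even $r$, we have $\min_tK_r(t)=K_r(0)=K_{r+1}(0)=1/\lambda_{2r}$.*

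**Proof** The identities $h_i'=\sqrt i\,h_{i-1}$ and $th_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ give
$$K_r'(t)=2t\sum_{i<r,\ i\text{ odd}}h_i(t)^2.$$
So the minimum is at zero. Its value follows by induction from $h_{2j+1}(0)=0$ and $h_{2j}(0)^2=\binom{2j}j4^{-j}$. ∎

## Appendix B. Omitted Proofs for Section 3

**Proof of Lemma 7** Identify the polynomials of degree at most $J$ with $\mathbb R^N$, where $N=\mathrm{poly}(d)$, using the orthonormal Hermite basis. Define the positive semidefinite matrix $\Phi(x)$ by
$$p^\top\Phi(x)p=\sum_{a=0}^JL^{2a}\|\nabla^ap(x)\|^2.$$
Then $\operatorname{tr}\Phi(x)\ge\|x\|^2$. By Fact 16, $\mathbb E_{\mathcal N(\mu,\Sigma)}\Phi\preceq C'I$ for some $C'=C'(L,J,R)$. Put $B=2C'/\eta$ and $X_0=I/(BN)$.

**Learning the Weight** Consider the convex function
$$f(X)=\mathbb E_De^{-\langle X,\Phi(x)\rangle}+B\operatorname{tr}X,\qquad X\succeq X_0.$$
Since $f(X_0)\le2$, the minimum is attained in the compact set $\{X\succeq X_0,\ \operatorname{tr}X\le2/B\}$. For all $X\succeq X_0$,
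$$(\operatorname{tr}\Phi(x))^i\,e^{-\langle X,\Phi(x)\rangle}\le(BN)^i\qquad(i=1,2).\tag{4}$$
So single-sample gradients are bounded by $\mathrm{poly}(d)$. With probability $1-\zeta$, projected stochastic gradient descent finds an $X$ in the compact set with $f(X)\le\min f+1/(4N^2)$, using $\mathrm{poly}(d/\zeta)$ steps. Set $F(x)=\langle X,\Phi(x)\rangle\ge\|x\|^2/(BN)$.

We claim that
$$\mathbb E_D[wp^2]\le2B\|p\|^2\qquad\text{whenever }\deg p\le J.\tag{5}$$
If this failed for a unit $p$, then $t\mapsto f(X+tpp^\top)$ would have derivative below $-B$ at zero. By (4), its second derivative is at most $(BN)^2$ for $t\ge0$. Taking $t=1/(BN^2)$ would lower $f$ by at least $1/(2N^2)$, a contradiction.

**Weight of the Clean Component** We have $\mathbb E_{\mathcal N(\mu,\Sigma)}[1-w]\le\mathbb E_{\mathcal N(\mu,\Sigma)}F\le C'\operatorname{tr}X\le\eta$.

**Derivatives** Write $X=\sum_ip_ip_i^\top$. Then $F(x)=\|P(x)\|^2$, where the vector $P(x)$ lists the entries of all the tensors $L^a\nabla^ap_i(x)$. Differentiation shifts this list, so $\|\nabla^bP(x)\|\le L^{-b}\|P(x)\|$. The product rule gives $\|\nabla^aF(x)\|\le(2/L)^aF(x)$. The chain rule, with $\pi$ ranging over the partitions of $\{1,\ldots,a\}$, then gives
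$$\|\nabla^aw(x)\|\le(2/L)^a\,e^{-F(x)}\sum_\pi F(x)^{|\pi|}\le C_aL^{-a}e^{-F(x)/2}.$$

**Frobenius Bounds** Let $\varphi$ be one entry of $\nabla^aw$, and let $S$ be a unit tensor of order $b$. The polynomial $\langle S,H_b\rangle$ has squared norm at most $b!$. By Cauchy–Schwarz and (5),
$$\langle S,\mathbb E_D[H_b\varphi]\rangle^2\le2B\,b!\;\mathbb E_D[\varphi^2/w].$$
Maximize over $S$ and sum over the entries $\varphi$. By item (2), this gives $\|T_{b,a}\|^2\le2B\,b!\,C_a^2$. ∎

## Appendix C. Omitted Proofs for Section 4

**Proof of Lemma 9** Since $\psi_2(y;s)=y^2+s$, we have $\beta'y_0^2+s\le\rho^2$. It therefore suffices to prove $s\ge-C\rho^2$, which is trivial if $s=0$.

Suppose $s=-a^2$ with $a>\rho$. Then $\psi_j(y;s)=a^j\mathrm{He}_j(y/a)$, so $|\mathbb E\,\mathrm{He}_j(Y/a)|\le\rho/a$ for $1\le j\le J$. Put $t=y_0/a$, $r=J/2$ and
$$p=K_r(t)^{-1/2}\sum_{i\le r}h_i(t)h_i.$$
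Then $\|p\|=1$, and $p(t)^2=K_r(t)\ge1/\lambda_J$ by Fact 17. Moreover, $p^2=1+\sum_{j=1}^Ja_j\mathrm{He}_j$ with $\sum_j|a_j|=O_J(1)$. Consequently
$$\beta'/\lambda_J\le\mathbb E\,p(Y/a)^2\le1+O_J(\rho/a).$$
As $\beta'>\lambda_J$, this forces $a=O(\rho)$. ∎

## Appendix D. Omitted Proofs for Section 6

**Proof of Lemma 11** We may assume $\|T\|=1$. We start from the canonical matrix product form of a tensor (Vidal, 2003).

**Factorization** For $0\le j\le q$, take a singular value decomposition of the $(j,q-j)$ flattening:
$$T=\sum_as_a^j\;l_a^j\otimes r_a^j,\qquad s_a^j>0.$$
For $j=0$ and $j=q$, use the one-term decompositions $1\otimes T$ and $T\otimes1$. For $1\le j\le q$, define the matrices
$$\mathcal L_j(v)_{ab}=\langle l_a^{j-1}\otimes v,\,l_b^j\rangle,\qquad\mathcal R_j(v)_{ab}=\langle r_a^{j-1},\,v\otimes r_b^j\rangle.$$
Bessel's inequality gives
$$\sum_i\mathcal L_j(e_i)^\top\mathcal L_j(e_i)\preceq I,\qquad\sum_i\mathcal R_j(e_i)\mathcal R_j(e_i)^\top\preceq I.\tag{6}$$
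In particular, $\mathcal L_j(v)$ and $\mathcal R_j(v)$ have operator norm at most $\|v\|$.

Evaluating $\langle T,l_a^{j-1}\otimes v\otimes r_b^j\rangle$ with each of the two adjacent decompositions shows that $s_a^{j-1}\mathcal R_j(v)_{ab}=s_b^j\mathcal L_j(v)_{ab}$. We can therefore define
$$M_j(v)_{ab}=\sqrt{s_b^j/s_a^{j-1}}\;\mathcal L_j(v)_{ab}=\sqrt{s_a^{j-1}/s_b^j}\;\mathcal R_j(v)_{ab}.$$
Each $l_b^j$ is a contraction of $T$ in its last $q-j$ modes, so it lies in $\operatorname{span}_a\{l_a^{j-1}\}\otimes\mathbb R^k$. Hence
$$\langle l_b^j,v^{\otimes j}\rangle=\sum_a\langle l_a^{j-1},v^{\otimes(j-1)}\rangle\,\mathcal L_j(v)_{ab}.$$
Iterating this identity, and noting that the diagonal scalings telescope, we obtain
$$\langle T,v^{\otimes q}\rangle=\mathcal L_1(v)\cdots\mathcal L_q(v)=M_1(v)\cdots M_q(v).\tag{7}$$

**Splitting a Factor** Fix $j$ and drop it from the notation. Give a singular value $s$ the level $\lfloor\log_4(1/s)\rfloor$. For $h\in\mathbb Z$, let the superscript $(h)$ retain only those entries whose column level minus row level equals $h$.

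The matrices $\mathcal L^{(h)}$ and $\mathcal R^{(h)}$ are direct sums of submatrices of $\mathcal L$ and $\mathcal R$, so they still satisfy (6). Let $X$ and $Y$ be the diagonal matrices with entries $2^{\text{level}(s)}\sqrt s\in(1/2,1]$, indexed by rows and by columns respectively. Then
$$M^{(h)}=2^{-h}X^{-1}\mathcal L^{(h)}Y=2^hX\mathcal R^{(h)}Y^{-1}.$$
Using the better of these two expressions gives $\|M^{(h)}(v)\|_{\rm op}\le2^{1-|h|}\|v\|$. Using each with its inequality from (6) gives
$$\Big\|\sum_iM^{(h)}(e_i)^\top M^{(h)}(e_i)\Big\|_{\rm op}^{1/2}\le2^{1-h},\qquad\Big\|\sum_iM^{(h)}(e_i)M^{(h)}(e_i)^\top\Big\|_{\rm op}^{1/2}\le2^{1+h}.$$

Let $A_j$ be the sum of $M_j^{(h)}$ over all $h$ with $2^{|h|}\le1/\epsilon$. The two quantities above are operator norms of a block column and a block row, so they obey the triangle inequality. Summing geometric series yields
$$\sigma(A_j)\le4/\epsilon,\qquad\|M_j(v)-A_j(v)\|_{\rm op}\le8\epsilon\|v\|.$$
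Take $A=\bigoplus_jA_j$ and apply (7). ∎

## Appendix E. Omitted Proofs for Section 7

**Proof of Lemma 12** Let the $\theta_i$ be the $\ell+1$ extremal points of the degree-$\ell$ Chebyshev polynomial rescaled to the given interval. Let the $c_i$ be the Lagrange coefficients for evaluation at zero. They sum to one and alternate in sign. So $\sum_i|c_i|$ is the absolute value at zero of the rescaled Chebyshev polynomial. The endpoints of the interval have ratio $1/(4\ell^2)$, so this value is at most $\big(\frac{2\ell+1}{2\ell-1}\big)^\ell\le3$.

The extrapolation is exact on the degree-$\ell$ Taylor polynomial of $G$. By Cauchy's estimates, the remainder has norm at most $2\sum_{j>\ell}4^{-j}=\frac23\,4^{-\ell}$ at each node. It vanishes at zero, and the bound follows. ∎

In the remaining proofs, put $\pi_i=|c_i|/\sum_j|c_j|\ge|c_i|/3$.

**Proof of Proposition 13** Let $G_\mu(\theta)$ be the density of $\mathcal N(\mu,(1+\theta)I_k)$, extended holomorphically in $\theta$. For $|\theta|\le1/(2\sqrt k)$, a Gaussian integral gives
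$$\|G_\mu(\theta)\|_1=\Big(\frac{|1+\theta|}{1+\operatorname{Re}\theta}\Big)^{k/2}\le(1+4|\theta|^2)^{k/4}\le2.$$
Let $r_i$ be the density of $\mathcal N(\mu,\theta_iI)$ with respect to $\mathcal N(0,\theta_iI)$. Define
$$D_*=\beta G_0(0)+\alpha\sum_i\pi_iG_0(\theta_i),\qquad E_\mu=\sum_i\big[\alpha\pi_i-\beta c_i(r_i-1)\big]\,\mathcal N(0,\theta_iI).$$
The signed measure $E_\mu$ has total mass $\alpha$, and
$$(\beta\delta_\mu+E_\mu)*\mathcal N(0,I)-D_*=\beta\Big[G_\mu(0)-\sum_ic_iG_\mu(\theta_i)\Big]-\beta\Big[G_0(0)-\sum_ic_iG_0(\theta_i)\Big].$$
By Lemma 12, this has norm at most $4\cdot4^{-\ell}$.

It remains to make $E_\mu$ nonnegative. Under $\mathcal N(0,\theta_iI)$ we have $\log r_i\sim\mathcal N(-x_i/2,x_i)$, where
$$x_i=\|\mu\|^2/\theta_i\le2048\,\epsilon^2\ell^2\sqrt k\le2048\sqrt c/\ell.$$
For $c$ small in terms of $\alpha$, it follows that $\mathbb E(r_i-1)^2\le1$ and $\Pr[|r_i-1|>\alpha/3]\le16^{-\ell}$. The $i$th bracket in $E_\mu$ is nonnegative outside this event. By Cauchy–Schwarz, the negative part of $E_\mu$ has mass at most $3\cdot4^{-\ell}$.

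Replace $E_\mu$ by its positive part, rescaled to mass $\alpha$. This changes it by at most $6\cdot4^{-\ell}$, and we take $D_\mu=(\beta\delta_\mu+E_\mu)*\mathcal N(0,I)$. ∎

**Proof of Proposition 14** Write $\gamma=\mathcal N(0,1)$. Along one coordinate we use a moment-matching mixture of narrower Gaussians, as in Diakonikolas et al. (2017).

**A Heavy Atom Away from Zero** Let $r=J/2-1$, and fix $\beta_1\in(\beta,\lambda_{J-4})$. By Fact 17, $K_r(0)=1/\lambda_{J-4}$, so some $t_0>0$ has $\beta_1K_r(t_0)<1$. Consider the functional $\Lambda(p)=\mathbb E_\gamma p-\beta_1p(t_0)$. For nonzero $p$ of degree at most $r$, Cauchy–Schwarz gives
$$\Lambda(p^2)\ge(1-\beta_1K_r(t_0))\|p\|^2>0.$$
Gauss quadrature for $\Lambda$ therefore gives a positive measure on $r+1$ points that agrees with $\Lambda$ up to degree $2r+1=J-1$. Adding $\beta_1\delta_{t_0}$ yields a finitely supported distribution $\Gamma$ whose first $J-1$ moments are those of $\gamma$.

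Put $h=2\epsilon/t_0$. Let $\Gamma_h$ be the dilation of $\Gamma$ by $h$, which has mass at least $\beta_1$ at $2\epsilon$. Since $k\ge1$, a small enough $c$ ensures $h\ell^{3/2}\le1/4$.

**A Small Signed Correction** Put $b_0=0$ and $b_i=h^i\,\mathbb E_\Gamma\mathrm{He}_i$ for $i\ge1$. Then $b_i=0$ for $i<J$. Cramér's inequality $|h_i(t)|\le2e^{t^2/4}$ gives $|b_i|\le Ch^i\sqrt{i!}$.

Let $p(y)=\sum_{i\le\ell}a_iy^i$ satisfy $|p|\le1$ on $[-1,1]$. Bernstein's ellipse bound gives $|p|\le e$ on the complex disc of radius $1/\ell$, so $|a_i|\le e\,\ell^i$. Hence
$$\Big|\sum_ia_ib_i\Big|\le C\sum_{i=J}^\ell(h\ell)^i\sqrt{i!}\le C'(h\ell)^J.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[-1,1]$ with
$$\int y^i\,d\tau=b_i\quad(0\le i\le\ell),\qquad\|\tau\|_1\le C'(h\ell)^J.$$
Put $\beta_2=\beta/\beta_1<1$. Since $J\ge4$, the bound on $k$ implies, for small $c$, that
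$$\|\tau\|_1\le(1-\beta_2)\,\theta_{\min}/3.\tag{8}$$

Relative to $\gamma$, the measure $\Gamma_h*\mathcal N(0,1-h^2)-\gamma$ has density $\sum_ib_i\mathrm{He}_i/i!$, by Mehler's formula. The measure $\tau*\gamma$ has density $\sum_i(\int y^id\tau)\mathrm{He}_i/i!$. These expansions agree through degree $\ell$, so their squared $L^2(\gamma)$ distance is at most $C\sum_{i>\ell}(h^{2i}+1/i!)=O(16^{-\ell})$. Thus
$$\|\Gamma_h*\mathcal N(0,1-h^2)-\gamma-\tau*\gamma\|_1=O(4^{-\ell}).\tag{9}$$

**Hiding the Correction** Choose a probability measure $\nu$ on $[-1,1]$ with $|\tau|=\|\tau\|_1\nu$. Put $S_\theta=(1-\theta)\delta_0+\theta\nu$, and define
$$D_*=\Big[\beta_2\delta_0+(1-\beta_2)\sum_i\pi_iS_{\theta_i}^{\otimes k}\Big]*\mathcal N(0,I_k).$$
This distribution is symmetric in the coordinates, so it suffices to construct $D_1$. Let
$$Q_1=\beta_2\,\Gamma_h\otimes\delta_0^{\otimes(k-1)}+\sum_i\Big[\big((1-\beta_2)\pi_iS_{\theta_i}-\beta_2c_i\tau\big)*\mathcal N(0,h^2)\Big]\otimes S_{\theta_i}^{\otimes(k-1)}.$$
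By (8), each bracket is a nonnegative measure. Since $\tau$ has total mass zero, $Q_1$ is a probability measure. It gives $2\epsilon e_1$ mass at least $\beta_2\beta_1=\beta$. Hence $D_1=Q_1*\mathcal N(0,I-h^2e_1e_1^\top)$ is $\alpha$-corrupted, with the required mean and covariance.

Put $G(\theta)=(S_\theta*\gamma)^{\otimes(k-1)}$. Then
$$D_1-D_*=\beta_2\Big[\big(\Gamma_h*\mathcal N(0,1-h^2)-\gamma\big)\otimes G(0)-(\tau*\gamma)\otimes\sum_ic_iG(\theta_i)\Big].\tag{10}$$
Write the density of $\nu*\gamma$ relative to $\gamma$ as $1+\phi$. Then $\mathbb E_\gamma\phi=0$ and
$$\mathbb E_\gamma\phi^2=\iint e^{yy'}\,d\nu(y)\,d\nu(y')-1\le e-1.$$
The function $G$ is a polynomial in $\theta$. For complex $|\theta|\le1/(2\sqrt k)$, Cauchy–Schwarz gives
$$\|G(\theta)\|_1\le\big(1+(e-1)|\theta|^2\big)^{k/2}\le2.$$
So Lemma 12 applies to $G$. Combining it with (9) and (10) gives $\|D_1-D_*\|_1=O(4^{-\ell})$. ∎
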